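# Generalized Procrustes Analysis under Arbitrary Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Procrustes analysis aligns $n$ point clouds in $\mathbb R^d$ by orthogonal maps. The least-squares problem is NP-hard, yet its semidefinite relaxation is often exact. How large can an adversarial perturbation of the clouds be before exactness is lost? The known guarantee deteriorates polynomially with the dimension and with the condition number of the underlying cloud $A$. We show that neither matters. The relaxation is tight whenever every perturbation has spectral norm at most $0.366\,\sigma_d(A)$, and it can fail at any level above $0.6\,\sigma_d(A)$. At noise of the same order, the low-rank factorization has no spurious second-order critical points at rank $d+1$, the smallest rank for which this is possible, and the alternating method converges at a rate independent of all dimensions. The first two results follow from a model-free condition that also permits arbitrary invertible linear distortions of the clouds. When noise is measured by the least-squares residuals, we find the exact tightness threshold, $\sqrt3/2$, for every $d\ge2$.

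## 1 Introduction

A *point cloud* is a $d\times m$ matrix whose columns are $m$ labelled points of $\mathbb R^d$. Given clouds $A_1,\dots,A_n$ of rank $d$, with $n\ge2$, and positive weights $w_i$ summing to one, *generalized Procrustes analysis* [10] solves
$$
\min_{X\in\mathbb R^{d\times m},\;R_i\in O(d)}\ \sum_{i=1}^n w_i\|R_iA_i-X\|_F^2 .
$$
This is the standard way to average shapes, embeddings and learned representations that are defined only up to an orthogonal map. Eliminating $X$ gives the case $p=d$ of
$$
\max\ \Big\|\sum_i w_iR_iA_i\Big\|_F^2\quad\text{over } R_i\in\mathbb R^{p\times d},\ R_i^TR_i=I_d. \tag{$\mathrm P_p$}
$$
The objective depends only on the block matrix $G(R)=(R_i^TR_j)_{i,j}$. For $p\ge nd$, the problem is therefore equivalent to the semidefinite relaxation [2]
$$
\max\ \sum_{i,j}w_iw_j\langle A_iA_j^T,G_{ij}\rangle\quad\text{over } G\succeq0,\ G_{ii}=I_d. \tag{SDP}
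$$
Intermediate values of $p$ give its Burer–Monteiro factorizations [7]. We call (SDP) *tight* if it has a unique solution and that solution has rank $d$. In that case it solves the least-squares problem. We say that it *has a gap* if its value exceeds that of $(\mathrm P_d)$.

**Problem statement.** Let $A\in\mathbb R^{d\times m}$ have rank $d$, and suppose that
$$
A_i=O_iA+\Delta_i,\qquad O_i\in O(d),\qquad \|\Delta_i\|\le\delta\,\sigma_d(A), \tag{1}
$$
with the $\Delta_i$ otherwise arbitrary. *For which $\delta$ is the relaxation always tight, and for which $\delta$ and $p$ do the nonconvex methods find its solution? Must the answer depend on $d$ or on $\kappa=\sigma_1(A)/\sigma_d(A)$?*

Bandeira, Khoo and Singer [3] posed the tightness of (SDP) under noise as an open problem. General stability theory gives tightness of such relaxations at sufficiently small noise [9], and related trace-sum problems are treated in [18]. The closest work is that of Ling [12], who studies model (1) and proves tightness, linear convergence of the alternating method, and the absence of spurious local optima after factorization. His tightness condition, as summarized in [13], corresponds to $\delta\lesssim1/(\kappa^4\sqrt d)$. He points out three ways in which it falls short of an ideal bound: (i) the condition number, (ii) the dimension factor, and (iii) the requirement that the noise in every cloud be weaker than the signal. His analysis of Gaussian noise [13] relaxes (iii) but keeps the factor $\kappa^4\sqrt d$, which he conjectures to be unnecessary.

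Sharper landscape results are known for group synchronization [14, 15, 16]. They include rank $2$ when $d=1$ [15], and rank $d+2$ for noiseless measurements on connected graphs [16]. We know of no guarantee for model (1) at rank $d+1$ in general dimension.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and singular values are listed in decreasing order. We abbreviate $\sum_iw_iY_i$ by $\mathbb E\,Y_i$; nothing in the paper is random. The *mean* of a feasible point $R$ is $X=\mathbb E\,R_iA_i$.

We prove the following results in Section 4.

- **Tightness at constant noise.** In model (1), the relaxation is tight for $\delta<(\sqrt3-1)/2\approx0.366$, for all $d,m,n,\kappa$. No constant above $3/5$ has this property.
- **One extra dimension suffices.** For $\delta\le1/6$ and every $p\ge d+1$, all second-order critical points of $(\mathrm P_p)$ are globally optimal. This always fails for $p=d$.
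- **A model-free condition.** Both conclusions require only that the clouds nearly share a row space. The noise in individual clouds may far exceed the signal.
- **Dimension-free convergence.** For $\delta\le1/20$, the alternating method started at $A_1$ multiplies the excess loss by at most $10\delta$ in each step.
- **An exact threshold.** A critical point of $(\mathrm P_d)$ whose residuals have norm below $\frac{\sqrt3}2\sigma_d(X)$ is globally optimal, and the relaxation is then tight. For tightness, this constant is best possible for every $d\ge2$.

## 2 Preliminaries

We use three classical facts.

**Theorem 1** (see [4]).

1. (Weyl) $|\sigma_k(M+E)-\sigma_k(M)|\le\|E\|$ for every $k$.
2. (Löwner) If $H,K\succeq0$ and $H^2\preceq K^2$, then $H\preceq K$.
3. If $H,K\succ0$ and $HW+WK=C$, then $W=\int_0^\infty e^{-tH}Ce^{-tK}\,dt$.

The usual dual certificate for (SDP) is an $nd\times nd$ matrix containing all cross products $A_iA_j^T$. We use an $m\times m$ version, which is a sum over single clouds. Its summands are the transport maps familiar from Bures–Wasserstein barycenters [1, 5].

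**Proposition 1 (Optimality Certificate).** *Let $R$ be feasible for $(\mathrm P_p)$, with mean $X$. Suppose that*
$$
XA_i^T=R_iS_i\quad\text{with } S_i\succ0,\qquad\text{and set}\quad T_i=A_i^TS_i^{-1}A_i,\quad T=\mathbb E\,T_i. \tag{2}
$$
*Then $XT_i=R_iA_i$ and $XT=X$. If $T\preceq I$, the following hold.*

- *$G(R)$ solves (SDP). If $G(R')$ is also a solution and $R'$ has mean $X'$, then $X'A_i^T=R_i'S_i$ and $X'T=X'$.*
- *If moreover $\dim\ker(I-T)\le d$, then (SDP) is tight.*

*Proof.* The first two identities follow directly from (2). Also $\mathbb E\operatorname{tr}S_i=\mathbb E\operatorname{tr}(R_i^TXA_i^T)=\|X\|_F^2$. For any feasible $R'$, with any number of rows, expanding the square gives
$$
\|X\|_F^2-\|X'\|_F^2=\mathbb E\,\big\|(R_i'S_i-X'A_i^T)S_i^{-1/2}\big\|_F^2+\operatorname{tr}\big(X'(I-T)X'^T\big).
$$
Both terms on the right are nonnegative, which proves the first item.

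The rows of $X$ lie in $\ker(I-T)$, and $\operatorname{rank}X\ge d$ by (2). Under the additional hypothesis, they span this kernel and $\operatorname{rank}X=d$. Every $R_i=XA_i^TS_i^{-1}$ then has the same range as $X$, so $G(R)$ has rank $d$.

Any other solution has $X'=MX$ for some matrix $M$, and hence $R_i'=MR_i$. Since $MR_1$ has orthonormal columns, $M$ is an isometry on the range of $X$. Thus $G(R')=G(R)$. ∎

A feasible point is *critical* if the objective has zero derivative along every smooth feasible curve through it. It is *second-order critical* if, in addition, all second derivatives along such curves are nonpositive. Every local maximizer is second-order critical. The last item below is the known principle that rank-deficient second-order critical points are optimal [6].

**Proposition 2 (Critical Points).** *Let $R$ be a critical point with mean $X$, and put $H_i=R_iA_iX^T$. Then each $H_i$ is symmetric and $\mathbb E\,H_i=XX^T$. If $R$ is second-order critical and $p\ge d+1$, then:*

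- *for all skew-symmetric $\Omega_1,\dots,\Omega_n\in\mathbb R^{p\times p}$,*
$$
\|\mathbb E\,\Omega_iR_iA_i\|_F^2\le\mathbb E\operatorname{tr}(\Omega_iH_i\Omega_i^T); \tag{3}
$$
- *relation (2) holds, and $H_i=R_iS_iR_i^T\succeq0$;*
- *if $\operatorname{rank}X<p$, then $T\preceq I$.*

*Proof.* Along the curve $R_i(t)=e^{t\Omega_i}R_i$, the first two derivatives of the objective at zero are
$$
2\,\mathbb E\operatorname{tr}(\Omega_iH_i)\qquad\text{and}\qquad2\|\mathbb E\,\Omega_iR_iA_i\|_F^2-2\,\mathbb E\operatorname{tr}(\Omega_iH_i\Omega_i^T).
$$
This gives the symmetry of $H_i$ and (3). The range of $H_i$ lies in that of $R_i$. Therefore $H_i=R_iS_iR_i^T$ with $S_i$ symmetric, and $XA_i^T=H_iR_i=R_iS_i$.

Since $p>d$, there is a unit vector $q$ with $q^TR_i=0$. For $u_i\in\mathbb R^d$, the matrix $\Omega_i=q(R_iu_i)^T-R_iu_iq^T$ satisfies
$$
\Omega_iR_i=qu_i^T,\qquad\operatorname{tr}(\Omega_iH_i\Omega_i^T)=u_i^TS_iu_i .
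$$
Using it in (3), with all other $\Omega_j=0$, gives $S_i\succeq w_iA_iA_i^T\succ0$.

If $\operatorname{rank}X<p$, choose a unit vector $q$ with $q^TX=0$. By (2), $q^TR_i=0$ for every $i$. Taking $u_i=S_i^{-1}A_ih$ for all $i$, we obtain from (3) that $\|Th\|^2\le h^TTh$ for every $h$. Hence $T\preceq I$. ∎

## 3 The Key Estimates

In this section we bound the matrices $S_i$ at second-order critical points and along the alternating method.

Fix an orthogonal matrix $[V,V_\perp]\in O(m)$, where $V$ has $d$ columns, and write
$$
B_i=A_iV,\qquad N_i=A_iV_\perp,\qquad\Gamma=\mathbb E\,N_i^TN_i .
$$
Thus $\Gamma$ is the Gram matrix of the vertical concatenation of the blocks $\sqrt{w_i}N_i$. As in [17], we use the Gram matrix that has no cross terms, together with Weyl's inequality.

**Definition 1 (Interference).** If $b=\min_i\sigma_d(B_i)>0$, the *interference* of the data relative to $V$ is
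$$
\varepsilon=b^{-2}\max_i\|N_i\Gamma^{1/2}\|.
$$

Multiplying all clouds by one scalar leaves $\varepsilon$ unchanged, so we may assume $b=1$.

**Lemma 1.** *Assume $b=1$. Let $R$ satisfy (2), and put $U=XV$, $Z=XV_\perp$ and $\theta=\sigma_d(U)$. Let $v\in\mathbb R^d$ be a unit vector with $\|Uv\|=\theta$. Then:*

1. *$\|Z\|^2\le\|\Gamma\|\le\varepsilon$, and $\|ZN_i^T\|\le\varepsilon$ for every $i$.*
2. *If $\theta>2\varepsilon$, then $\dim\ker(I-T)\le d$.*
3. *The vectors $u_i=B_i^{-T}v$ satisfy $\|u_i\|\le1$, $\ u_i^TB_iv=1$ and $u_i^TS_iu_i\le\theta+\varepsilon$.*

*Proof.* By convexity, $\|Zz\|^2=\|\mathbb E\,R_iN_iz\|^2\le z^T\Gamma z$ for every $z$. Thus $Z^TZ\preceq\Gamma$, and $\|ZN_i^T\|\le\|\Gamma^{1/2}N_i^T\|\le\varepsilon$. Moreover,
$$
\Gamma^2=\mathbb E\,(N_i\Gamma^{1/2})^T(N_i\Gamma^{1/2})\preceq\varepsilon^2I.
$$
This proves the first claim.

Next, $R_iS_i=UB_i^T+ZN_i^T$. By Weyl's inequality, $S_i\succeq(\theta-\varepsilon)I$. If $\theta>2\varepsilon$, then
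$$
V_\perp^TTV_\perp=\mathbb E\,N_i^TS_i^{-1}N_i\preceq\frac{\Gamma}{\theta-\varepsilon}\prec I .
$$
So $\ker(I-T)$ meets the range of $V_\perp$ only at zero. That range has codimension $d$, and the second claim follows.

Finally, $\|u_i\|\le1$ because $b=1$, and
$$
u_i^TS_iu_i\le\|R_iS_iu_i\|=\|Uv+ZN_i^Tu_i\|\le\theta+\varepsilon. \qquad ∎
$$

It remains to exclude small values of $\theta$. Summing the second-order condition over a family of test directions is a standard device [16]. To avoid losing a factor of $d$, we use only two directions, adapted to $X$. To avoid losing a condition number, we damp them by a resolvent.

**Lemma 2.** *Let $H\succeq0$ be a $p\times p$ matrix, and let $g_1,g_2\in\mathbb R^p$ be orthonormal. Put $\beta=g_1^THg_1+g_2^THg_2$. Suppose $a,y\in\mathbb R^p$ satisfy $\|y\|\le1$, $y^Ta=1$ and $y^THy\le\alpha$. For every $\mu>0$, there are skew-symmetric matrices $\Omega^{(1)},\Omega^{(2)}$ such that*
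$$
\sum_{k=1}^2\Big[2g_k^T\Omega^{(k)}a-\operatorname{tr}\big(\Omega^{(k)}H\Omega^{(k)T}\big)\Big]\ge\frac{\mu}{(\mu+\alpha)(\mu+\beta)} .
$$

*Proof.* Work in an orthonormal basis where $H=\operatorname{diag}(h_1,\dots,h_p)$, and let $J=(H+\mu I)^{-1}$. For a vector $g$, with coordinates $g(j)$, define
$$
K_{jl}=g(j)a(l)-g(l)a(j),\qquad c_{jl}=\frac{\mu}{(h_j+\mu)(h_l+\mu)},\qquad\Omega_{jl}=c_{jl}K_{jl}.
$$
The matrix $\Omega$ is skew-symmetric. Since $c_{jl}(h_j+h_l)\le1$,
$$
\begin{aligned}
2g^T\Omega a-\operatorname{tr}(\Omega H\Omega^T)&=\sum_{j<l}\big(2c_{jl}-c_{jl}^2(h_j+h_l)\big)K_{jl}^2\\
&\ge\sum_{j<l}c_{jl}K_{jl}^2=\mu\big[(a^TJa)(g^TJg)-(a^TJg)^2\big].
\end{aligned}
$$
The last equality is Lagrange's identity.

Let $\psi_1\ge\psi_2$ be the singular values of $J^{1/2}[g_1,g_2]$. Then
$$
\sum_kg_k^TJg_k=\psi_1^2+\psi_2^2,\qquad\sum_k(a^TJg_k)^2\le\psi_1^2\,a^TJa.
$$
Summing the preceding bound over $g=g_1,g_2$ therefore gives at least $\mu\psi_2^2\,a^TJa$.

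By Cauchy–Schwarz, $a^TJa\ge(y^Ta)^2/(y^TJ^{-1}y)\ge1/(\mu+\alpha)$. Likewise, every unit vector $g$ in the span of $g_1,g_2$ satisfies $g^TJg\ge1/(g^TJ^{-1}g)\ge1/(\mu+\beta)$. Hence $\psi_2^2\ge1/(\mu+\beta)$. ∎

We now turn to the alternating method, also called the generalized power method [10, 12]. Given $X\in\mathbb R^{d\times m}$, it takes polar decompositions $XA_i^T=R_iS_i$, with $R_i\in O(d)$ and $S_i\succeq0$, and returns $X^+=\mathbb E\,R_iA_i$. When all $S_i\succ0$, define $T_i$ and $T$ as in (2). Then $XT_i=R_iA_i$ and $X^+=XT$. Put
$$
\operatorname{dist}(X,X')=\min_{O\in O(d)}\|X-OX'\|_F,\qquad L(X)=\mathbb E\operatorname{dist}(X,A_i)^2,\qquad L^*=\min L .
$$
The next lemma is a version of the variance inequality of [8] that applies to singular covariance matrices.

**Lemma 3.** *Suppose that, at $X$, all $S_i\succ0$ and $\|T_i-T\|\le\rho<1$. Then*
$$
L(X^+)-L^*\le\rho\,\big(L(X)-L^*\big).
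$$
*If moreover $X$ minimizes $L$, then $L(X')-L^*\ge(1-\rho)\operatorname{dist}(X,X')^2$ for every $X'$.*

*Proof.* The polar factor $R_i$ attains $\operatorname{dist}(X,A_i)$, so
$$
L(X^+)\le\mathbb E\|R_iA_i-X^+\|_F^2=L(X)-\|X^+-X\|_F^2. \tag{4}
$$
Given $X'$, choose $Q_i\in O(d)$ with $\|Q_iX'-R_iA_i\|_F=\operatorname{dist}(X',A_i)$, and let $D_i=Q_iX'-X$. Then
$$
L(X')=\mathbb E\|D_i+X(I-T_i)\|_F^2=L(X)+\mathbb E\big[\|D_i\|_F^2+2\langle X^TD_i,I-T_i\rangle\big].
$$
The matrix $X^TD_i+D_i^TX+D_i^TD_i=X'^TX'-X^TX$ does not depend on $i$. Its inner product with $T_i-T$ therefore has average zero. Adding this average gives
$$
\begin{aligned}
L(X')-L(X)&=\mathbb E\big[\operatorname{tr}\big(D_i(I+T_i-T)D_i^T\big)-2\langle D_i,X^+-X\rangle\big]\\
&\ge\mathbb E\big[(1-\rho)\|D_i\|_F^2-2\langle D_i,X^+-X\rangle\big].
\end{aligned} \tag{5}
$$
Completing the square yields $L(X)-L^*\le\|X^+-X\|_F^2/(1-\rho)$. Together with (4), this proves the first claim. At a minimizer, (4) forces $X^+=X$, and (5) proves the second. ∎

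**Lemma 4.** *Assume (1) with $O_i=I$, $\sigma_d(A)=1$ and $\delta\le1/20$. Put $\gamma=1-2\delta^2$ and*
$$
\mathcal K=\{CA+F:\ C\in\mathbb R^{d\times d},\ \|C\|\le1,\ \sigma_d(C)\ge\gamma,\ \|F\|\le\delta\}.
$$
*For every $X\in\mathcal K$, we have $S_i\succ0$, $\ \|T_i-T\|\le10\delta$, and $X^+\in\mathcal K$.*

*Proof.* Include $A_0=A$ as an extra index of weight zero, and let $H_i=R_iS_iR_i^T=R_iA_iX^T$. By Weyl's inequality, $\sigma_d(X)\ge\ell:=\gamma-\delta\ge0.945$. Comparing both $Xx$ and $A_ix$ with $Ax$ gives
$$
\|Xx\|-2\delta\|x\|\le\|A_ix\|\le\gamma^{-1}\big(\|Xx\|+2\delta\|x\|\big),\qquad x\in\mathbb R^m. \tag{6}
$$
For $x=X^Tq$, we have $\|x\|\le\|Xx\|/\ell$ and $\|A_ix\|=\|H_iq\|$. Thus $c_-^2(XX^T)^2\preceq H_i^2\preceq c_+^2(XX^T)^2$, where $c_-=1-2\delta/\ell$ and $c_+=(1+2\delta/\ell)/\gamma$. By Löwner's theorem,
$$
c_-XX^T\preceq H_i\preceq c_+XX^T. \tag{7}
$$
Here $c_-\ge0.894$, $c_+\le1.12$ and $c_+-c_-\le4.4\delta$. In particular, $S_i\succeq c_-\ell^2I\succ0$.

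Write $T_i$ in blocks with respect to the row space and the kernel of $X$. Since $XT_iX^T=H_i$, the first diagonal block lies between $c_-I$ and $c_+I$. By (6), the second is positive semidefinite with norm at most $(2\delta/\gamma)^2/(c_-\ell^2)\le5.1\delta^2$. Since $T_i\succeq0$, the off-diagonal block has norm at most $\sqrt{1.12\cdot5.1}\,\delta\le2.4\delta$. Therefore
$$
\|T_i-T_j\|\le\max(4.4\delta,\,5.1\delta^2)+4.8\delta\le10\delta,
$$
and averaging over $j$ bounds $\|T_i-T\|$.

For invariance, we use a Sylvester equation for the polar factors, as in [11]. The matrix $W=R_iR_0^T-I$ satisfies
$$
H_iW+WH_0=X\Delta_i^TR_0^T-R_i\Delta_iX^T .
$$
By (7), $\int_0^\infty\|X^Te^{-tH_i}q\|^2dt\le1/(2c_-)$ for every unit vector $q$. Also $\|y\|\le\|X^Ty\|/\ell$ for all $y$. Theorem 1(3) and Cauchy–Schwarz now give, for unit vectors $q,q'$,
$$
|q^TWq'|\le\frac{2\delta}{\ell}\int_0^\infty\|X^Te^{-tH_i}q\|\,\|X^Te^{-tH_0}q'\|\,dt\le\frac{\delta}{\ell c_-}\le2\delta .
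$$
Hence $\|R_i-R_0\|\le2\delta$, and $\langle R_iq,R_0q\rangle\ge1-2\delta^2$ for unit $q$. It follows that $\sigma_d(\mathbb E\,R_i)\ge\gamma$. Thus $X^+=(\mathbb E\,R_i)A+\mathbb E\,R_i\Delta_i$ belongs to $\mathcal K$. ∎

None of the four lemmas uses an upper bound on the singular values of the signal. This is why no condition number appears below.

## 4 Main Results

**Theorem 2 (Tightness and Landscape).** *Let the clouds and weights be arbitrary, and let $\varepsilon$ be their interference relative to some $V$.*

- *If $\varepsilon<1/3$, then (SDP) is tight.*
- *If $\varepsilon\le1/25$ and $p\ge d+1$, then for every second-order critical point $R$ of $(\mathrm P_p)$, the matrix $G(R)$ is the unique solution of (SDP). In particular, $(R_1^TR_i)_{i=1}^n$ solves $(\mathrm P_d)$.*

*Proof.* Normalize so that $b=1$. Let $R$ be second-order critical with $p\ge d+1$, and use the notation of Proposition 2 and Lemma 1.

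It suffices to show that $\theta>2\varepsilon$. Indeed, Lemma 1 then gives $\dim\ker(I-T)\le d$. Since $XT=X$, it follows that $\operatorname{rank}X\le d<p$. Proposition 2 gives $T\preceq I$, and Proposition 1 shows that (SDP) is tight with solution $G(R)$.

**Tightness.** Choose $p>\max(nd,m)$ and let $R$ be a global maximizer. Then $\operatorname{rank}X\le m<p$, so $T\preceq I$. Put $h=Vv$. Cauchy–Schwarz and Lemma 1(3) give
$$
1=(u_i^TA_ih)^2\le(u_i^TS_iu_i)(h^TT_ih)\le(\theta+\varepsilon)\,h^TT_ih .
$$
Averaging over $i$ yields $\theta\ge1-\varepsilon>2\varepsilon$.

**Landscape.** Let $p\ge d+1$, and suppose that $\theta\le2\varepsilon$. Let $g_1,g_2$ be the $d$-th and $(d+1)$-th left singular vectors in a full singular value decomposition of the $p\times d$ matrix $U$. Then $\|U^Tg_1\|=\theta$ and $U^Tg_2=0$. The numbers $\beta_i=g_1^TH_ig_1+g_2^TH_ig_2$ satisfy
$$
\mathbb E\,\beta_i=\|X^Tg_1\|^2+\|X^Tg_2\|^2\le\theta^2+2\|Z\|^2\le4\varepsilon^2+2\varepsilon<0.09 .
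$$
Again put $h=Vv$. For each $i$, apply Lemma 2 with
$$
H=H_i,\qquad a=a_i:=R_iA_ih,\qquad y=R_iu_i,\qquad\alpha=0.12,\qquad\mu=0.1 .
$$
Its hypotheses hold by Lemma 1(3), because $\theta+\varepsilon\le3\varepsilon\le0.12$. Call the resulting matrices $\Omega_i^{(k)}$, and set
$$
t_k=\mathbb E\,g_k^T\Omega_i^{(k)}a_i=g_k^T\big(\mathbb E\,\Omega_i^{(k)}R_iA_i\big)h,\qquad e_k=\mathbb E\operatorname{tr}\big(\Omega_i^{(k)}H_i\Omega_i^{(k)T}\big).
$$
Inequality (3) gives $t_k^2\le e_k$, so $2t_k-e_k\le1$. By Lemma 2 and Jensen's inequality,
$$
2\ge\sum_{k=1}^2(2t_k-e_k)\ge\mathbb E\,\frac{0.1}{0.22\,(0.1+\beta_i)}\ge\frac{0.1}{0.22\cdot0.19}>2.3 .
$$
This contradiction shows that $\theta>2\varepsilon$. ∎

The hypothesis can be checked before any alignment is computed. For equal weights, take $V$ to be the top $d$ right singular vectors of the vertical concatenation $D$ of the clouds. Then $\|\Gamma\|^{1/2}=\sigma_{d+1}(D)/\sqrt n$, and $\varepsilon\le\sigma_{d+1}(D)\max_i\|N_i\|/(\sqrt n\,b^2)$.

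Theorem 2 does not require the matrices $B_i$ to resemble one another, as the first corollary makes explicit.

**Corollary 1 (Arbitrary Linear Distortions).** *Suppose that $\|A_iV_\perp\|\le t\,\sigma_d(A_iV)$ for every $i$. For any weights, (SDP) is tight if $t<1/\sqrt3$. Both conclusions of Theorem 2 hold if $t\le1/5$.*

*Proof.* The numbers $b_i=\sigma_d(A_iV)$ are positive because the clouds have rank $d$. Replace $A_i$ by $A_i/b_i$ and $w_i$ by $w_ib_i/\sum_jw_jb_j$. This multiplies the objective of every $(\mathrm P_p)$ by a positive constant. For the new data, $b=1$ and $\|N_i\|\le t$, so $\varepsilon\le t^2$. ∎

**Corollary 2 (Adversarial Noise).** *In model (1), (SDP) is tight if $\delta<(\sqrt3-1)/2$, and both conclusions of Theorem 2 hold if $\delta\le1/6$.*

*Now let the weights be equal, let $V$ span the row space of $A$, and let $\Delta$ be the vertical concatenation of the $\Delta_i$. Both conclusions also hold, with no restriction on $\delta$, if*
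$$
\max_i\|\Delta_iV\|\le\frac{\sigma_d(A)}2\qquad\text{and}\qquad\frac{\|\Delta\|}{\sqrt n}\,\max_i\|\Delta_i\|\le\frac{\sigma_d(A)^2}{100}. \tag{8}
$$

*Proof.* Let $V$ span the row space of $A$ in both parts. Then $N_i=\Delta_iV_\perp$, and Weyl's inequality gives $\sigma_d(B_i)\ge\sigma_d(A)-\|\Delta_iV\|$. The first part is Corollary 1 with $t=\delta/(1-\delta)$. Under (8), we have $b\ge\sigma_d(A)/2$ and $\|\Gamma\|\le\|\Delta\|^2/n$, so $\varepsilon\le1/25$. ∎

Condition (8) allows a single cloud to carry noise of norm $n^{1/4}\sigma_d(A)/10$ outside the row space of $A$.

**Theorem 3 (Convergence of the Alternating Method).** *Assume (1) with $\delta\le1/20$. Let $X_0=A_1$ and $X_{k+1}=X_k^+$. The minimizer $\widehat X$ of $L$ is unique up to an orthogonal map, and*
$$
L(X_{k+1})-L^*\le10\delta\,\big(L(X_k)-L^*\big),\qquad\operatorname{dist}(X_k,\widehat X)^2\le8d\,\delta^2\sigma_d(A)^2\,(10\delta)^k .
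$$

*Proof.* Scale so that $\sigma_d(A)=1$. Then $X_0=O_1A+\Delta_1\in\mathcal K$. Replacing each $A_i$ by $O_i^TA_i$ changes neither $L$ nor the map $X\mapsto X^+$, so Lemma 4 applies. All iterates lie in $\mathcal K$, and Lemma 3 with $\rho=10\delta\le1/2$ gives the first bound.

The set $\mathcal K$ is compact, so the iterates have a limit point $\widehat X\in\mathcal K$, and it minimizes $L$. Lemma 3 at $\widehat X$ gives $\operatorname{dist}(X',\widehat X)^2\le2(L(X')-L^*)$ for all $X'$. This proves uniqueness. It also proves the second bound, since $\operatorname{dist}(A_1,A_i)\le2\sqrt d\,\delta$ implies $L(X_0)\le4d\delta^2$. ∎

In applications the cloud $A$ is unknown, while the residuals of a computed alignment are observed. For this measure of noise the threshold can be determined exactly.

**Theorem 4 (Residual Test).** *Let $R$ be a critical point of $(\mathrm P_d)$ with mean $X$. If*
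$$
\max_i\|R_iA_i-X\|<\frac{\sqrt3}{2}\,\sigma_d(X),
$$
*then $R$ is globally optimal and (SDP) is tight.*

*Proof.* After replacing $A_i$ by $R_iA_i$ and scaling, assume that $R_i=I$, $\sigma_d(X)=1$ and $\|A_i-X\|\le r<\sqrt3/2$. The matrix $S_i=A_iX^T$ is symmetric by Proposition 2. For unit $q$, we have $q^TS_iq\ge\|X^Tq\|(\|X^Tq\|-r)>0$. Thus (2) holds, and the symmetric matrix $T$ is the identity on the row space of $X$. By Proposition 1, it suffices to show that $\tau:=z^TT_iz<1$ for every $i$ and every unit $z\in\ker X$.

Put $y=S_i^{-1}A_iz$, $x=X^Ty$ and $\omega=\|x\|$. Then $A_ix=A_iz$, $\ \tau=y^TA_iz$, $\ \|y\|\le\omega$ and $x\perp z$. Consequently,
$$
\tau+\omega^2=y^T(A_i-X)(2z-x)\le r\,\omega\sqrt{4+\omega^2}\le\frac{2r}{\sqrt3}\,(1+\omega^2)<1+\omega^2 .
$$
The middle inequality follows from $4(1+\omega^2)^2-3\omega^2(4+\omega^2)=(\omega^2-2)^2\ge0$. ∎

The following family shows how little room is left in these results.

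**Proposition 3.** *Let $d\ge2$ and $\alpha,\beta,\nu>0$, and put $\xi=(\alpha+(d-1)\beta)/d$. Consider the $2d$ equally weighted clouds*
$$
\big[\,\beta I_d+(\alpha-\beta)e_ae_a^T,\ \ \pm\nu e_a\,\big]\in\mathbb R^{d\times(d+1)},\qquad a=1,\dots,d .
$$
*If $\nu^2\le\alpha\xi$, then (SDP) is tight and $R_i=I$ is optimal. If $\nu^2>\alpha\xi$, then (SDP) has a gap.*

*Proof.* Take a maximizer $R$ with $p>\max(nd,m)$, and put $Y=X^TX$. By Proposition 2, relation (2) holds and $T\preceq I$.

Let $R'$ give another solution, and put $Y'=X'^TX'$. Proposition 1 gives $A_iY'A_i^T=S_i^2=A_iYA_i^T$. The quadratic form $Y'-Y$ thus vanishes on the row spaces of the clouds, which are $2d\ge4$ distinct hyperplanes. A nonzero quadratic form has at most two linear factors, so $Y'=Y$. Since $G_{ij}=S_i^{-1}A_iYA_j^TS_j^{-1}$ for every solution $G$, the solution of (SDP) is unique.

Let $B_i$ be the diagonal matrix formed by the first $d$ columns of $A_i$. At the point $R_i=I$, the mean is $[\xi I,0]$, the matrices in (2) are $\xi B_i$, and the certificate is $\operatorname{diag}(I_d,\nu^2/(\alpha\xi))$. This proves the first claim.

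For any signed permutation matrix $\Pi$, the map $M\mapsto\Pi^TM(\Pi\oplus1)$ permutes the clouds. By uniqueness, $Y$ commutes with every $\Pi\oplus1$, so $Y=\operatorname{diag}(y^2I_d,\zeta^2)$. We may take $y>0$, because $\operatorname{rank}X\ge d\ge2$.

Suppose there is no gap. Then $G(R)$ has rank $d$, which forces $\zeta=0$. Hence $S_i=yB_i$ and
$$
T=\operatorname{diag}\Big(\frac{\xi}{y}I_d,\ \frac{\nu^2}{\alpha y}\Big).
$$
Now $XT=X$ gives $y=\xi$, and $T\preceq I$ gives $\nu^2\le\alpha\xi$. ∎

**Theorem 5 (Optimality).**

1. *For every $\delta>3/5$, model (1) contains instances with a gap once $d$ is large enough. For $\delta>1/\sqrt2$, it contains them for every $d\ge2$.*
2. *For every $d\ge2$ and $r>\sqrt3/2$, there is an instance with a gap whose least-squares solutions satisfy $\max_i\|R_iA_i-X\|\le r\,\sigma_d(X)$.*
3. *For every $\eta\in(0,1)$, there is a sequence of instances with a gap for which $\sigma_d(A)=1$, $\ \Delta_iV=0$, $\ \max_i\|\Delta_i\|=\sqrt5/\eta$, $\ \|\Delta\|/\sqrt n\to\eta$ and $\varepsilon\to1$.*
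4. *Whenever (SDP) is tight, $(\mathrm P_d)$ has a local maximizer that is not global.*

*Proof.* (1) We may assume $\delta<1$. In Proposition 3, take
$$
\beta=1-\delta,\qquad\alpha=\sqrt{1-\delta^2},\qquad\nu^2=2\alpha(1-\alpha).
$$
Each cloud differs from $A=[I,0]$ by a matrix with orthogonal rows of length $\delta$. As $d\to\infty$, we have $\xi\to1-\delta$. Moreover, $\nu^2/\alpha=2(1-\alpha)$ exceeds $1-\delta$ exactly when $\delta>3/5$. For the second statement, take $\alpha=\beta=1/2$ and $\nu^2=\delta^2-1/4>1/4$.

(2) Take $\alpha=1/2$ and $\beta=1+\frac1{2(d-1)}$, so that $\xi=1$. At $\nu^2=1/2$, every least-squares solution has all $R_i$ equal, and its ratio $\max_i\|R_iA_i-X\|/\sigma_d(X)$ is $\sqrt3/2$. For $\nu^2>1/2$ there is a gap. As $\nu^2\downarrow1/2$, least-squares solutions accumulate only at solutions of the limiting instance. By compactness, their ratios tend to $\sqrt3/2$.

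(3) Let $d=1$ and $A=(1,0,0,0)$. With equal weights, take $n-3$ copies of $(1,\eta,0,0)$ and the three vectors
$$
\Big(1,\ -\frac1\eta,\ \frac2\eta\cos\frac{2\pi j}3,\ \frac2\eta\sin\frac{2\pi j}3\Big),\qquad j=1,2,3 .
$$
The two groups are orthogonal, so the objective splits. The three special vectors have pairwise inner products $1-\eta^{-2}<0$. Their part of the problem is therefore to minimize $G_{12}+G_{13}+G_{23}$. The minimum over signs is $-1$, whereas (SDP) attains $-3/2$. So there is a gap. The stated limits follow from $\Gamma\to\operatorname{diag}(\eta^2,0,0)$ as $n\to\infty$.

(4) By uniqueness, the sign $\det(R_1^TR_2)$ is the same at all global maximizers. The feasible points with the opposite sign form a nonempty, compact and relatively open set. A maximizer over that set is local but not global. ∎

Part 3 shows that no bound on the concatenated noise $\|\Delta\|/\sqrt n$ alone can ensure tightness against an adversary. It also shows that the product in (8) has the right order, and that the constant $1/3$ in Theorem 2 is within a factor of three of the best one.

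## 5 Conclusion

We determined, up to an absolute constant, the adversarial noise that generalized Procrustes analysis tolerates.

- Noise of order $\sigma_d(A)$ is the threshold for tightness, with no loss in the dimension or the condition number. Noise of the same order permits a landscape without spurious second-order critical points at the minimal rank $d+1$, as well as dimension-free linear convergence of the alternating method.
- Tightness and the landscape guarantee need only an approximately shared row space, which can be verified from the concatenated data.
- In terms of least-squares residuals, the tightness threshold is exactly $\sqrt3/2$ for every $d\ge2$.

We have not determined the best universal constant in model (1), which lies between $(\sqrt3-1)/2$ and $3/5$. We also leave open whether the alternating method converges to the optimum under the weaker hypothesis of Theorem 2.
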